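\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}

\title{Optimal Estimation of Density Matrices on Unitary Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koltchinskii and Xia found, up to logarithmic factors, the minimax rates of estimation of low rank $m\times m$ density matrices in the trace regression models of quantum state tomography. We replace the rank class by the set of states with one prescribed spectrum and find the minimax risk up to absolute constants. For unitarily invariant norms this is done for every spectrum, and a single estimator is optimal for all spectra and all norms at once. For the Bures distance and the relative entropy we give explicit formulas under a condition that holds for all states of rank at most $m/2$ and, in the case of $n\le m^4$ Pauli measurements, for all states. The lower bounds remain true when the Pauli observables are chosen sequentially. For the squared Bures distance, not knowing the spectrum costs a factor of exact order $1\vee\sqrt{n/m^3}$ in the Pauli model.
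\end{abstract}

\section{Introduction}

{\it The subject of this paper is how the difficulty of estimating a quantum state depends on its eigenvalues. In trace regression models this dependence can be described up to absolute constants, one spectrum at a time. The minimax rates for low rank states are the worst cases of this description.}

Fix $m\ge2$. Write $\mathbb H_m$ for the space of Hermitian $m\times m$ matrices with inner product $\langle A,B\rangle=\tr(AB)$, $\cS_m$ for the set of density matrices (states), and $\cS_{r,m}$ for the states of rank at most $r$. An unknown $\rho\in\cS_m$ is to be estimated from data $(X_1,Y_1),\dots,(X_n,Y_n)$, where $X_l\in\mathbb H_m$ is an observable and $\E(Y_l|X_l)=\langle\rho,X_l\rangle$.

Each of the models below has a noise level $\tau$, equal to $m/\sqrt n$ for Pauli measurements. The main result of Koltchinskii and Xia \cite{KX} is that, up to logarithmic factors, the minimax rate over $\cS_{r,m}$ is
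\[
r^{1/q}\tau\wedge\tau^{1-1/q}\wedge1
\]
in the Schatten $q$-norms, $q\in[1,2]$, and $r\tau\wedge1$ in the squared Bures distance and the relative entropy. The upper bounds were extended to all $q$ in \cite{XK}, and repeated measurements were treated in \cite{Xia}, in both cases with logarithmic losses. Related worst case bounds in the trace norm are in \cite{FGLE,LN}. For Clifford measurements, Zhao \cite{Zhao} has recently proved trace norm bounds without logarithms that depend on the spectral tail of the state. They are matched by lower bounds over rank classes and classes of polynomial spectral decay.

A worst case bound says little about most states in the class. We study the smallest unitarily invariant classes, the orbits $\cO(\rho)=\{V\rho V^*:V\text{ unitary}\}$. The minimax risk over $\cO(\rho)$ is the risk of a statistician who has been told all the eigenvalues of $\rho$. (For discrete distributions, benchmarks of this kind are used in \cite{OS,VV}.) Our results are the following.
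\begin{enumerate}
\item For every state and every unitarily invariant norm, the risk over $\cO(\rho)$ is of the order of the norm of the vector $(|\lambda_j-\mu|\wedge\tau)_{j\le m}$, where the $\lambda_j$ are the eigenvalues and $\mu$ is their median. It is attained without any information about the spectrum. This gives the minimax rate over every unitarily invariant class, with no logarithmic gap.
\item Under condition \eqref{flat} below, the risks over $\cO(\rho)$ in the squared Bures distance and in the relative entropy are of the order of a weighted variance and a weighted entropy of the spectrum.
\item For these two losses the spectrum need not be known when $\tau\gtrsim m^{-1/2}$. For Pauli measurements and the Bures distance this threshold is sharp, and we find the price of adaptation beyond it.
\end{enumerate}

\subsection{Assumptions}

Let $E_1,\dots,E_{m^2}$ be an orthonormal basis of $\mathbb H_m$ and let $U=\max_k\|E_k\|_\infty\in[m^{-1/2},1]$. The data are i.i.d.\ copies of $(X,Y)$, where $X$ is uniform in the basis. We use the standard identities $\E\langle A,X\rangle^2=m^{-2}\|A\|_2^2$ and $\E X^2=I/m$. One of the three models of \cite{KX} is always assumed, and $\tau$ is known.

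\begin{assump}[Gaussian noise]\label{aG}
$Y=\langle\rho,X\rangle+\xi$, with $\xi$ centered normal of variance $\sigma^2>0$ and independent of $X$. Here $\tau=\sigma m^{3/2}/\sqrt n$.
\end{assump}

\begin{assump}[Bounded response]\label{aB}
$\E(Y|X)=\langle\rho,X\rangle$ and $|Y|\le\bar U$, where $\bar U\ge U$. Here $\tau=\bar Um^{3/2}/\sqrt n$.
\end{assump}

\begin{assump}[Pauli measurements]\label{aP}
$m=2^b$, the basis consists of the matrices $W/\sqrt m$ with $W$ a tensor product of $b$ Pauli matrices, and $Y=\pm m^{-1/2}$ is the outcome of measuring $X$. This is Assumption \ref{aB} with $\bar U=U=m^{-1/2}$, so $\tau=m/\sqrt n$.
\end{assump}

In the \emph{lower bounds} under Assumption \ref{aB} we take, as in \cite{KX}, $\bar U\ge2U$ and the submodel $Y\in\{\pm\bar U\}$ (see Remark \ref{remU} for $\bar U=U$). In the \emph{upper bounds} under Assumption \ref{aG} we suppose that
\begin{equation}\label{noise}
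\sigma\ge U^2\sqrt{m/n}\;\ell^4,\qquad \ell:=\log(2m).
\end{equation}
The same condition is imposed in \cite{KX} with $\log^{5/2}m\,\log^2n\,\log(mn)$ in place of $\ell^4$.

\subsection{Preliminaries and Notations}

The constants $C,c$ and those in $\lesssim,\gtrsim,\asymp$ are absolute. The Schatten norms are denoted by $\|\cdot\|_q$ and the singular values by $s_1\ge s_2\ge\cdots$, with $s_j=0$ for $j>m$. The letter $N$ stands for a unitarily invariant norm, and $N(x)=N(\operatorname{diag}x)$ for a vector $x$.

We use several facts from \cite{Bhatia}. If $\sum_{j\le k}s_j(A)\le\sum_{j\le k}s_j(B)$ for all $k$, then $N(A)\le N(B)$ (Ky Fan). Replacing a matrix by its diagonal does not increase $N$. Ordered eigenvalues and singular values are $1$-Lipschitz in the operator norm, and $s_{2j-1}(A+B)\le s_j(A)+s_j(B)$ (Weyl). For two states, $S\prec\rho$ means that the spectrum of $S$ is majorized by that of $\rho$. This holds if $\tr g(S)\le\tr g(\rho)$ for all differentiable convex $g$, and it implies that every convex symmetric function of the eigenvalues is no larger at $S$ than at $\rho$.

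For a class $\mathcal C$ and a loss $L$, the minimax risk $\cM(\mathcal C;L)$ is the infimum of those $x\ge0$ for which some estimator satisfies $\PP_\rho\{L>x\}\le1/3$ for all $\rho\in\mathcal C$ (and, under Assumption \ref{aB}, for all admissible laws of $Y$).

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\rho$. Put $m_*=\lfloor m/2\rfloor+1$ and
\[
\mu=\lambda_{m_*},\qquad a(\rho)=\bigl(|\lambda_j-\mu|\wedge\tau\bigr)_{j\le m}.
\]
At least $m/2$ eigenvalues are $\le\mu$, and at least $m/2$ are $\ge\mu$. Next, put
\[
\beta_j=\lambda_j-\lambda_m,\qquad w_j=1\wedge\frac{\tau^2}{\beta_j^2},\qquad
\bar\lambda=\frac{\sum_jw_j\lambda_j}{\sum_jw_j},\qquad r_\tau=\#\{j:\beta_j>16\tau\},
\]
\begin{equation}\label{rates}
R_H(\rho)=\sum_jw_j\Bigl(\sqrt{\lambda_j}-\sqrt{\bar\lambda}\Bigr)^2,\qquad
R_K(\rho)=\sum_jw_j\lambda_j\log\frac{\lambda_j}{\bar\lambda}.
\end{equation}
The results on the Bures distance and the relative entropy, but not those on norms, require that
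\begin{equation}\label{flat}
\mu\le\lambda_m+2\tau .
\end{equation}
This is true for states of rank at most $m/2$ and for their mixtures with $I/m$. Since $\mu<2/m$, it is true for all states when $\tau\ge1/m$.

\subsection{Estimation Methods}

From the first $\lfloor n/2\rfloor$ observations we construct in Lemma \ref{pilot} a state $Z$ such that $\|Z-\rho\|_\infty\le\eps:=C_0\tau$ with high probability, where $C_0\ge8$ is an absolute constant. Let $Z=\sum_jz_ju_ju_j^*$, $z_1\ge\dots\ge z_m$, be its spectral decomposition. Our estimators change only the eigenvalues of $Z$.

Let $\check z_j$ be the point of $[z_j-\eps,z_j+\eps]$ nearest to a number $x_*\in[0,1]$. The sum $\sum_j\check z_j$ is continuous in $x_*$, at most $1$ at $x_*=0$ and at least $1$ at $x_*=1$. Choose $x_*$ to make it equal to $1$, and set
\[
\check\rho=\sum_j\check z_ju_ju_j^*\in\cS_m .
\]
We shall see that $\check\rho$ is majorized by every state within operator distance $\eps$ of $Z$, so it maximizes the von Neumann entropy among them. It is thus a version of the entropy based Dantzig estimator of \cite{Xia}. Least majorized states in trace norm balls were found in \cite{HD,HOS}.

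For the Bures distance and the relative entropy we use a form of spectral thresholding (cf.\ \cite{BGK}) in which the mass of the small eigenvalues is estimated separately. Suppose that
\begin{equation}\label{test}
z_{m_*}\le z_m+3\eps .
\end{equation}
Then $k:=\#\{j:z_j>z_m+8\eps\}\le m/2$. Define
\[
Q=\sum_{j>k}u_ju_j^*,\qquad T(h,x)=\sum_{j\le k}(z_j-h)u_ju_j^*+xQ,\qquad
x(h)=\frac{kh+\sum_{j>k}z_j}{m-k},
\]
so that $T(h,x(h))$ has unit trace. For a parameter $t\in[1,\infty]$ let
\[
\hat p=\frac{m^2}{\lceil n/2\rceil}\sum_{l>\lfloor n/2\rfloor}Y_l\langle X_l,I-Q\rangle,\qquad
\hat h=\eps\wedge\frac{\langle Z,I-Q\rangle-\hat p+2t\tau\sqrt{k/m}}{k},
\]
with $\hat h=0$ if $k=0$. Our final estimator is $\hat\rho_t=T(\hat h,x(\hat h))$ if \eqref{test} holds and this matrix is a state, and $\hat\rho_t=\check\rho$ otherwise.

\subsection{Distances between Density Matrices}

The squared Bures distance is $H^2(S,T)=2-2\|\sqrt S\sqrt T\|_1$, and $H$ is a metric on $\cS_m$. The relative entropy is $K(S\|T)=\tr S(\log S-\log T)$, with the value $+\infty$ unless the support of $S$ lies in that of $T$. We treat them together, using the representation employed by Nussbaum and Szko{\l}a \cite{NS}. Let $\phi$ be one of
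\[
\phi_H(x,y)=(\sqrt x-\sqrt y)^2,\qquad \phi_K(x,y)=x\log(x/y)-x+y .
\]
For positive semi-definite matrices with spectral decompositions $S=\sum_ix_iv_iv_i^*$ and $T=\sum_jy_je_je_j^*$, put
\[
D(S,T)=\sum_{i,j}|v_i^*e_j|^2\phi(x_i,y_j),
\]
with $0\cdot\infty=0$. Thus $D_H=\|\sqrt S-\sqrt T\|_2^2$ and $D_K=K(S\|T)-\tr S+\tr T$. Both quantities in \eqref{rates} have the form $R=\sum_jw_j\phi(\lambda_j,\bar\lambda)$. A statement without subscripts refers to both cases.

\begin{lemma}\label{phi}
\begin{enumerate}
\item[(i)] For states, $H^2\le D_H\le2H^2$ and $D_K=K$. Also $\phi_H\le\phi_K$.
\item[(ii)] $\phi(x,y)$ does not decrease when either argument moves away from the other, and $\partial_y\phi\le1$.
\item[(iii)] For $y>0$, $\phi(x,y)\asymp\frac{(x-y)^2}{x+y}\kappa(x/y)$, where $\kappa_H=1$ and $\kappa_K(u)=\log(e+u)$.
\item[(iv)] If $q_j\ge0$ and $\bar x=\sum q_jx_j/\sum q_j$, then $\sum q_j\phi(x_j,\bar x)\le2\sum q_j\phi(x_j,y)$ for all $y\ge0$.
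\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\|\sqrt S\sqrt T\|_1$ and $A=\tr\sqrt S\sqrt T=\|S^{1/4}T^{1/4}\|_2^2$. H\"older's inequality gives $A\le F\le\sqrt A$, so $1-F\le1-A\le2(1-F)$. The bound $\log u\le u-1$ at $u=\sqrt{y/x}$ gives $\phi_H\le\phi_K$. Claim (ii) follows by differentiation. In (iii), the ratio of the two sides is a positive continuous function of $x/y$ with positive finite limits at $0$, $1$ and $\infty$. In (iv), $\bar x$ is the exact minimizer for $\phi_K$. For $\phi_H$, let $\sum q_j=1$ and $b=\sum q_j\sqrt{x_j}\le\sqrt{\bar x}$. The left side is $2\bar x-2b\sqrt{\bar x}\le2(\bar x-b^2)$, and $\bar x-b^2=\min_y\sum q_j\phi_H(x_j,y)$.
\end{proof}

\subsection{Matrix Concentration Inequalities}

Let $B_1,\dots,B_n\in\mathbb H_m$ be i.i.d.\ and centered, with $\|B_1\|_\infty\le b$ and $\|\E B_1^2\|_\infty\le v$. By the matrix Bernstein inequality \cite{Tropp}, with probability at least $1-e^{-s}$,
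\begin{equation}\label{bern}
\Bigl\|\frac1n\sum_lB_l\Bigr\|_\infty\lesssim\sqrt{\frac{v(s+\ell)}n}+\frac{b(s+\ell)}n .
\end{equation}
Let $g_k$ be i.i.d.\ standard normal and let $b_k\in\mathbb R$. Then, with probability at least $1-e^{-s}$,
\begin{equation}\label{free}
\Bigl\|\sum_kg_kb_kE_k\Bigr\|_\infty\lesssim\Bigl\|\sum_kb_k^2E_k^2\Bigr\|_\infty^{1/2}+\bigl(\ell^{3/2}+\sqrt s\bigr)\max_k|b_k| .
\end{equation}
This follows from Gaussian concentration and the bound $\E\|\Gamma\|_\infty\lesssim\|\E\Gamma^2\|_\infty^{1/2}+\ell^{3/2}\|\operatorname{Cov}\Gamma\|_\infty^{1/2}$ of Bandeira, Boedihardjo and van Handel \cite{BBvH}. Here $\Gamma$ is any centered Gaussian Hermitian matrix and $\operatorname{Cov}\Gamma$ is the covariance matrix of its entries.

Section \ref{lower} contains the lower bounds. Section \ref{upper} contains the matching upper bounds, their consequences for rank classes, and the result on adaptation.

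\section{Minimax Lower Bounds}\label{lower}

Fix the eigenvalues of a state $\rho\ne I/m$. Let $V$ be a Haar unitary matrix with columns $v_1,\dots,v_m$, and let the data be generated from $\rho_V=\sum_j\lambda_jv_jv_j^*$. In this section $\PP$ and $\E$ refer to the joint law of $V$ and the data. Estimators may depend on the spectrum and on the loss. Under Assumption \ref{aP} we allow \emph{sequential designs}: each $X_l$ may be any element of the Pauli basis, chosen from the earlier observations, possibly at random.

The packing arguments of \cite{KX} and the volume arguments of Ma and Wu \cite{MW} for unitarily invariant norms produce hard subsets of a class. Wahl \cite{W1,W2} proved van Trees inequalities on the orthogonal group, including one for the Haar prior. They bound the quadratic risk of eigenprojections for a given spectrum in equivariant models. We take from his work the idea of differentiating along rotations of pairs of eigenvectors. In place of the van Trees inequality we adapt the classical proof of Hardy's inequality. This controls a negative moment of the error, which lets us treat losses that are not quadratic, and it needs no equivariance.

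\begin{theorem}\label{lowN}
For every unitarily invariant norm $N$, every estimator $T$ with values in $\mathbb H_m$ and every $u>0$,
\[
\PP\bigl\{N(T-\rho_V)\le u\,N(a(\rho))\bigr\}\le Cu .
\]
\end{theorem}

\begin{proof}
The main step is the following lemma, in which the eigenvalues may be listed in any order and $0/0=0$.

\begin{lemma}\label{hardy}
Let $i\in J\subset\{1,\dots,m\}$, $P_J=\sum_{j\in J}v_jv_j^*$ and $\delta=\max_{j\in J}|\lambda_j-\lambda_i|$. Let $A$ be an orthogonal projection that is a measurable function of the data and of $(v_j)_{j\notin J}$. Then
\[
\E\,\frac{\tr(AP_J)}{\|Av_i\|}\le2m\Bigl(1+\frac{3\delta}\tau\Bigr).
\]
\end{lemma}

\begin{proof}
For a matrix $B$ write $B_{ij}=v_i^*Bv_j$. Let $p$ be the likelihood. Where $p>0$, the derivative of $\log p$ along a curve in the orbit is $\langle G,\partial\rho_V\rangle$, with $G=\sum_lg_lX_l$. Here $g_l=\xi_l/\sigma^2$ for Gaussian noise, and
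\[
g_l=\frac{Y_l-\langle\rho_V,X_l\rangle}{\bar U^2-\langle\rho_V,X_l\rangle^2}
\]
for a binary response. For the Pauli observable $I/\sqrt m$ we put $g_l=0$. We first show that
\begin{equation}\label{info}
\E\sum_{j\ne i}|G_{ij}|^2\le9m^2/\tau^2 .
\end{equation}
Given $V$, the terms of $G$ are martingale differences, so the left side equals $\sum_l\E\,g_l^2\sum_{j\ne i}|(X_l)_{ij}|^2$. Under Assumption \ref{aG} this is at most $n\sigma^{-2}\E\|Xv_i\|^2=m^2/\tau^2$. For a binary response the conditional variance of $g_l$ is $(\bar U^2-\langle\rho_V,X_l\rangle^2)^{-1}$. If $\bar U\ge2U$, we therefore get the bound $\frac43m^2/\tau^2$.

For a sequential Pauli design we have $n=m^2/\tau^2$, and since $W^2=I$, each of the $n$ terms is at most
\[
\E\max_{W\ne I}\frac{1-W_{ii}^2}{1-\langle\rho_V,W\rangle^2}.
\]
If $m=2$, then $|\langle\rho_V,W\rangle|\le|W_{ii}|$ and this is at most $1$. Let $m\ge4$ and $\psi(z)=z^4/(1-z^2)$. For $W\ne I$ the variable $W_{jj}^2$ has the $\mathrm{Beta}(1/2,m/2)$ law, so $\E\psi(W_{jj})=3/((m-2)(m+1))$. As $\psi$ is convex and $\langle\rho_V,W\rangle=\sum_j\lambda_jW_{jj}$,
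\begin{equation}\label{psi}
\E\sum_{W\ne I}\psi(\langle\rho_V,W\rangle)\le\frac{3(m-1)}{m-2}\le\frac92 .
\end{equation}
Since $(1-z^2)^{-1}\le2+\psi(z)$, this proves \eqref{info}.

For $j\in J\setminus\{i\}$ and $\omega\in\{1,\sqrt{-1}\}$ consider the flow
\[
v_i\mapsto v_i\cos\theta+\omega v_j\sin\theta,\qquad v_j\mapsto v_j\cos\theta-\bar\omega v_i\sin\theta ,
\]
which fixes the other columns. It preserves the Haar measure and, for fixed data, does not change $A$. Let $\partial$ be the derivative along it, and let $\sum'$ denote summation over $(j,\omega)$. We have $\partial\log p=2(\lambda_i-\lambda_j)\operatorname{Re}(\omega G_{ij})$, so
\[
\sum\nolimits'(\partial\log p)^2\le4\delta^2\sum_{j\ne i}|G_{ij}|^2 .
\]
Put $\alpha=\tr(AP_J)$ and $f=(A_{ii}+\eta)^{1/2}$ with $\eta>0$. Then $\partial A_{ii}=2\operatorname{Re}(\omega A_{ij})$ and $\partial^2A_{ii}=2(A_{jj}-A_{ii})$. The sum $b=\sum_{j\in J\setminus\{i\}}|A_{ij}|^2$ is at most $A_{ii}$, because $A^2=A$. It is also at most $\alpha A_{ii}$, because $|A_{ij}|^2\le A_{ii}A_{jj}$. Hence
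\[
\sum\nolimits'(\partial f)^2=\frac b{f^2}\le1,\qquad
\sum\nolimits'\partial^2f=\frac{2(\alpha-|J|A_{ii})}f-\frac b{f^3}\ge\frac\alpha f-2m .
\]
For fixed data, $f$ and $p$ are smooth along the flow, and $\partial p=0$ where $p=0$. Invariance of the Haar measure gives $\int\partial(p\,\partial f)\,dV=0$. Integrating over the data, we get $\E\,\partial^2f=-\E\,\partial f\,\partial\log p$. By the Cauchy--Schwarz inequality and \eqref{info}, $\E(\alpha/f)\le2m+6m\delta/\tau$. Now let $\eta\downarrow0$ and note that $A_{ii}=\|Av_i\|^2$.
\end{proof}

To prove the theorem, relabel the eigenvalues so that $\delta_i=|\lambda_i-\mu|$ is non-increasing, and let $a_i=\delta_i\wedge\tau$. Let $\Delta=T-\rho_V$ and $s_i=s_i(\Delta)$. Let $L_i$ be the span of the vectors $\Delta v_j=(T-\lambda_jI)v_j$, $j<i$, and let $d_i$ be the distance from $\Delta v_i$ to $L_i$. The Gram--Schmidt process gives an orthonormal basis $(e_i)$ with $e_i^*\Delta v_i=d_i$ whenever $d_i>0$. Taking the diagonal of the matrix $(e_i^*\Delta v_j)$ shows that $N(d)\le N(\Delta)$, and so
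\begin{equation}\label{ds}
N(d+s)\le2N(\Delta).
\end{equation}

Let $\mathcal I$ be the set of $i\le\lceil m/8\rceil$ with $\delta_i>0$. Fix $i\in\mathcal I$ and put $J=\{i,\dots,m\}$, so that $|\lambda_j-\lambda_i|\le2\delta_i$ on $J$. Let $F$ be the spectral subspace of $T$ for the eigenvalues at distance at least $\delta_i/2$ from $\lambda_i$. Let $A$ be the projection onto $(T-\lambda_iI)(F\cap L_i^\perp)$. It depends only on the data and on $v_1,\dots,v_{i-1}$. A unit vector in its range has the form $(T-\lambda_iI)x$ with $x\perp L_i$ and $\|x\|\le2/\delta_i$, and its inner product with $v_i$ is $x^*\Delta v_i$. Also $\operatorname{rank}A\ge\dim F-(i-1)$. Therefore
\[
\|Av_i\|\le2d_i/\delta_i,\qquad \tr(AP_J)\ge\dim F-2(i-1)\ge\dim F-m/4 .
\]

If $\dim F\ge3m/8$, then $\tr(AP_J)\ge m/8$. Otherwise $\dim F^\perp>5m/8$. Since $\mu$ is a median, the $v_j$ with $|\lambda_j-\lambda_i|\ge\delta_i$ span a space of dimension at least $m/2$. Its intersection with $F^\perp$ has dimension greater than $m/8$, hence at least $i$. For a unit vector $x$ in this intersection,
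\[
\|\Delta x\|\ge\|(\rho_V-\lambda_iI)x\|-\|(T-\lambda_iI)x\|\ge\delta_i/2,
\]
and so $s_i\ge\delta_i/2$. In both cases
\[
\frac{\delta_i}{2(d_i+s_i)}\le1+\frac8m\,\frac{\tr(AP_J)}{\|Av_i\|}.
\]
By Lemma \ref{hardy} the right side has mean at most $17+96\delta_i/\tau$. Thus $\E[a_i/(d_i+s_i)]\le226$ for $i\in\mathcal I$.

Let $a'$ be $a$ with the entries outside $\mathcal I$ set to zero. Splitting $a$ into at most eight blocks of length at most $\lceil m/8\rceil$ gives $N(a)\le8N(a')$. By duality there are $y_i\ge0$ such that $\sum_{i\in\mathcal I}y_ia_i=N(a')$ and $\sum_iy_ix_i\le N(x)$ for all $x\in\mathbb R^m$. By the Cauchy--Schwarz inequality and \eqref{ds},
\[
N(a')^2\le2N(\Delta)\sum_{i\in\mathcal I}y_ia_i\,\frac{a_i}{d_i+s_i}.
\]
Hence $\E[N(a)/N(\Delta)]\le16\cdot226$, and Markov's inequality finishes the proof.
\end{proof}

The same lemma applies to the Bures distance and the relative entropy.

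\begin{theorem}\label{lowD}
Suppose that \eqref{flat} holds. For every estimator $T$ with values in $\cS_m$ and every $u>0$,
\[
\PP\bigl\{H^2(\rho_V,T)\le u^2R_H(\rho)\bigr\}\le Cu,\qquad
\PP\bigl\{K(\rho_V\|T)\le u^2R_K(\rho)\bigr\}\le Cu .
\]
\end{theorem}

\begin{proof}
Let $D=D(\rho_V,T)$. By Lemma \ref{phi}(i) it suffices to show that $\E\sqrt{R/D}\le C$.

The sums $\sum_{\lambda_i>x}w_i\phi(\lambda_i,x)$ and $\sum_{\lambda_i<x}w_i\phi(\lambda_i,x)$ are continuous in $x\in(\lambda_m,\lambda_1]$. The first is the larger one near $\lambda_m$, and it vanishes at $\lambda_1$. So they take a common value $\Sigma$ at some $x_0>0$, and $\Sigma\ge R/4$ by Lemma \ref{phi}(iv). Put $c_i=w_i\phi(\lambda_i,x_0)$.

Let $A$ be the spectral projection of $T$ for $[0,x_0]$. Put $A_i=A$ if $\lambda_i>x_0$, and $A_i=I-A$ otherwise. By Lemma \ref{phi}(ii),
\begin{equation}\label{Dlow}
D\ge\sum_i\phi(\lambda_i,x_0)\|A_iv_i\|^2 .
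\end{equation}
Let $J_i=\{j:\beta_j\le\beta_i\vee2\tau\}$. By \eqref{flat}, $|J_i|\ge m/2$. Also $|\lambda_j-\lambda_i|\le2\tau w_i^{-1/2}$ for $j\in J_i$. Call $i$ \emph{good} if $\tr(A_iP_{J_i})\ge m/8$. Put $\zeta_i=\|A_iv_i\|/\sqrt{w_i}$ for good $i$, and $\zeta_i=1$ otherwise. Lemma \ref{hardy} gives $\E\zeta_i^{-1}\le113$.

If $\tr A\le m/4$, then every $i$ with $\lambda_i<x_0$ is good, and \eqref{Dlow} gives $D\ge\sum_{\lambda_i<x_0}c_i\zeta_i^2$.

Now let $\tr A>m/4$, and suppose that $\lambda_i>x_0$ but $i$ is not good. Then $\sum_{j\notin J_i}\|Av_j\|^2\ge m/8$, and $\lambda_j>\lambda_i$ for all $j\notin J_i$. By \eqref{Dlow} and Lemma \ref{phi}(ii), $D\ge mc_i/8$. The sum of $c_i$ over all such $i$ is thus at most $8D$. Adding the good indices, we get $9D\ge\sum_{\lambda_i>x_0}c_i\zeta_i^2$.

In both cases $9D/\Sigma$ is at least an average of some of the $\zeta_i^2$ with weights $c_i/\Sigma$. Jensen's inequality gives
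\[
\sqrt{\frac{\Sigma}{9D}}\le\sum_{i=1}^m\frac{c_i}\Sigma\,\zeta_i^{-1},
\]
and the right side has mean at most $226$.
\end{proof}

\begin{remark}\label{remU}
The case $\bar U=U$ is treated in \cite{KX} under the condition $|\tr E_k|\le(1-\gamma)Um$. Under this condition, and for $m\ge12/\gamma$, both theorems hold with constants depending on $\gamma$. Only \eqref{info} has to be checked. The matrices $B=I\pm E_k/U$ satisfy $0\preccurlyeq B\preccurlyeq2I$ and $\tr B\ge\gamma m$, so they have at least $\gamma m/4\ge3$ eigenvalues $\ge\gamma/2$. The second negative moment of the Beta law then gives $\E B_{jj}^{-2}\le C_\gamma$. By convexity, $\E(1-\langle\rho_V,E_k\rangle^2/U^2)^{-2}\le2C_\gamma$. Since $\E\|E_kv_i\|^4\le2/m^2$, the Cauchy--Schwarz inequality yields \eqref{info} with a constant depending on $\gamma$.
\end{remark}

\section{Entropy Maximization and Thresholding: Optimality and Adaptation}\label{upper}

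From now on $\rho$ is fixed and the design is uniform. We first construct $Z$. We then bound the errors of $\check\rho$ and $\hat\rho_t$, and finally compare the upper and lower bounds.

\subsection{A Preliminary Bound in the Operator Norm}

For a bounded response a standard net argument suffices. For small Gaussian noise we correct the estimator repeatedly on fresh data, as in the golfing scheme of Gross \cite{Gross}. Inequalities of the type \eqref{free} were used to remove logarithms in matrix completion in \cite{LW}.

\begin{lemma}\label{pilot}
There are an absolute constant $C_0\ge8$ and an estimator $Z\in\cS_m$, based on the first $\lfloor n/2\rfloor$ observations, such that $\PP_\rho\{\|Z-\rho\|_\infty>C_0\tau\}\le m^{-2}$ for all $\rho\in\cS_m$.
\end{lemma}

\begin{proof}
If $\tau\ge1$, take $Z=I/m$. Let $\tau<1$. Replacing a Hermitian estimator by a nearest state in the operator norm at most doubles its error.

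Under Assumption \ref{aB} we have $n>m^2$. Take the average of the matrices $m^2Y_lX_l$, $l\le n/2$, which is unbiased. For a unit vector $v$, the variable $m^2Yv^*Xv$ is bounded by $m^2\bar U^2=n\tau^2/m$, and so is its second moment. By the scalar Bernstein inequality, its average deviates from $v^*\rho v$ by at most $C(\tau+\tau^2)$ outside an event of probability $9^{-2m}e^{-m}$. A union bound over a $1/4$-net of the unit sphere, of size at most $9^{2m}$, gives the claim.

Under Assumption \ref{aG}, condition \eqref{noise} reads $m^2U^2\ell^4/n\le\tau$. In particular, $n\ge m\ell^4/\tau$. Let $L$ be the least integer with $4^L\tau\ge1$. Then $2^{L+1}\le4/\tau\le n$, so the first half of the sample contains disjoint batches of sizes $n_j=\lfloor n2^{-j-1}\rfloor\asymp n2^{-j}$, $j=1,\dots,L$. Start from $S_{L+1}=I/m$. For $j=L,\dots,1$ let $S_j$ be a state nearest to
\[
S_{j+1}+\frac{m^2}{n_j}\sum_l\bigl(Y_l-\langle S_{j+1},X_l\rangle\bigr)X_l ,
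\]
where $l$ runs over batch $j$. With $\Delta=\rho-S_{j+1}$ and $e_j=\|S_j-\rho\|_\infty$,
\[
\frac{e_j}2\le\Bigl\|\frac{m^2}{n_j}\sum_l\langle\Delta,X_l\rangle X_l-\Delta\Bigr\|_\infty+\frac{m^2}{n_j}\Bigl\|\sum_l\xi_lX_l\Bigr\|_\infty .
\]
We use four concentration bounds at step $j$, each with failure probability $e^{-4j\ell}$. The total failure probability is at most $m^{-2}$.

In the first term $\Delta$ is independent of the batch, $\|\Delta\|_1\le2$ and $\|\Delta\|_2^2\le2e_{j+1}$. So \eqref{bern} applies with $b=4m^2U^2$ and $v=2m^2U^2e_{j+1}$. Since $m^2U^2j\ell/n_j\lesssim4^j\tau$, this term is $\lesssim\sqrt{4^j\tau e_{j+1}}+4^j\tau$.

For the second term, let $\nu_k$ be the number of occurrences of $E_k$ in the batch. We have $n/m\ge\ell^4$ and $m\gtrsim\ell^3$. The matrix and scalar Bernstein inequalities therefore give
\[
\Bigl\|\sum_k\nu_kE_k^2\Bigr\|_\infty\lesssim\frac nm+j\ell\lesssim\frac{jn}m,\qquad
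\max_k\nu_k\lesssim\frac n{m^2}+j\ell\lesssim\frac{jn}{m\ell^3}.
\]
Given the design, \eqref{free} with $b_k=\sigma\sqrt{\nu_k}$ yields $\|\sum_l\xi_lX_l\|_\infty\lesssim j\sigma\sqrt{n/m}$. So the second term is $\lesssim j2^j\tau\le4^j\tau$.

It follows that $e_j\le C4^j\tau+e_{j+1}/8$ for some $C\ge1$. As $e_{L+1}\le1\le4^{L+1}\tau$, induction gives $e_j\le2C4^j\tau$. Take $Z=S_1$.
\end{proof}

\subsection{Upper Bounds for Individual Spectra}

\begin{theorem}\label{up}
Let $t\in[1,\infty]$. Under Assumption \ref{aG} with $\sigma<U$, let $t=\infty$. For every $\rho\in\cS_m$, the following hold with probability at least $1-m^{-2}-t^{-2}$.
\begin{enumerate}
\item[(a)] For all unitarily invariant norms simultaneously,
\[
N(\check\rho-\rho)\vee N(\hat\rho_t-\rho)\le C\,N(a(\rho)).
\]
\item[(b)] If \eqref{flat} holds, then, with $\eta=\tau\bigl(t\sqrt{r_\tau/m}\wedge r_\tau\bigr)$,
\[
H^2(\rho,\hat\rho_t)\le C(R_H(\rho)+\eta),\qquad K(\rho\|\hat\rho_t)\le C(R_K(\rho)+\eta).
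\]
\item[(c)] If \eqref{flat} holds, the estimator $T(0,\bar\lambda)/\tr T(0,\bar\lambda)$, which uses the spectrum only through $\bar\lambda$, satisfies the bounds of (b) with $\eta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We need a lemma that turns an operator norm bound into a bound in all the norms.

\begin{lemma}\label{major}
If $S\prec\rho$ and $\|S-\rho\|_\infty\le\gamma$, then $N(S-\rho)\le4N\bigl((|\lambda_j-\mu|\wedge\gamma)_{j\le m}\bigr)$ for every $N$.
\end{lemma}

\begin{proof}
Let $\delta_j$, $\delta_j'$ and $s_j$ be the singular values of $\rho-\mu I$, $S-\mu I$ and $S-\rho$, and let $r=\#\{j:\delta_j>\gamma\}$. For $l\le r$ we have $\sum_{j\le l}s_j\le l\gamma$. Let $l>r$. Majorization gives $\sum_{j\le l}\delta_j'\le\sum_{j\le l}\delta_j$, and Weyl's inequality gives $\delta_j'\ge\delta_j-\gamma$. Hence $\sum_{r<j\le l}\delta_j'\le r\gamma+\sum_{r<j\le l}\delta_j$, and
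\[
\sum_{j\le l}s_j\le2\sum_{j\le l}s_{2j-1}\le2r\gamma+2\sum_{r<j\le l}(\delta_j+\delta_j')\le4\sum_{j\le l}(\delta_j\wedge\gamma).
\]
Ky Fan's theorem completes the proof.
\end{proof}

We work on the event $\|Z-\rho\|_\infty\le\eps$, on which $|z_j-\lambda_j|\le\eps$ for all $j$.

\emph{The estimator $\check\rho$.} Since $\lambda_j\in[z_j-\eps,z_j+\eps]$, the point $\check z_j$ lies between $x_*$ and $\lambda_j$. Also $\sum_j(\lambda_j-\check z_j)=0$. For a differentiable convex $g$ it follows that
\[
\sum_j\bigl(g(\lambda_j)-g(\check z_j)\bigr)\ge\sum_j(\lambda_j-\check z_j)\bigl(g'(\check z_j)-g'(x_*)\bigr)\ge0 .
\]
So $\check\rho\prec\rho$. As $\|\check\rho-\rho\|_\infty\le2\eps$, Lemma \ref{major} proves (a) for $\check\rho$.

Condition \eqref{flat} implies \eqref{test}, because $2\tau+2\eps\le3\eps$. So in the rest of the proof we may assume \eqref{test}. Then
\begin{equation}\label{sep}
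\beta_j>6\eps,\ \ \lambda_j-\mu>3\eps\quad(j\le k);\qquad z_j\le\lambda_m+9\eps,\ \ \beta_j\le10\eps\quad(j>k).
\end{equation}
In particular $k\le r_\tau$, and at least $k$ entries of $a(\rho)$ equal $\tau$.

\emph{The shift $\hat h$.} Put $h_*=\langle Z-\rho,I-Q\rangle/k$, or $h_*=0$ if $k=0$. Then $|h_*|\le\eps$ and $x(h_*)=\langle\rho,Q\rangle/(m-k)\ge0$. Given the first half of the sample, $\hat p$ has mean $\langle\rho,I-Q\rangle$. If $t<\infty$, then $\E(Y^2|X)$ is at most $\bar U^2$ or $2\sigma^2$, so the variance of $\hat p$ is at most $4\tau^2k/m$. By Chebyshev's inequality, outside an event of probability $t^{-2}$,
\begin{equation}\label{shift}
h_*\le\hat h\le\eps,\qquad k(\hat h-h_*)\le4t\tau\sqrt{k/m}\wedge2k\eps\lesssim\eta .
\end{equation}
For $t=\infty$ this holds automatically. Assume \eqref{shift}. Then $T(\hat h,x(\hat h))$ is a state by \eqref{sep}, and it equals $\hat\rho_t$.

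\emph{Norm bounds for $\hat\rho_t$.} Let $S=\sum_{j\le k}\lambda_ju_ju_j^*+x'Q$, where $x'$ is the average of $\lambda_{k+1},\dots,\lambda_m$. Then $S\prec\rho$, and $\|S-\rho\|_\infty\le12\eps$ by \eqref{sep}. Lemma \ref{major} gives $N(S-\rho)\lesssim N(a(\rho))$. The matrix $\hat\rho_t-S$ is traceless. It has $k$ eigenvalues of modulus at most $2\eps$, and its other $m-k\ge k$ eigenvalues are equal. So its operator norm is at most $2\eps$ and its trace norm is at most $4k\eps$. By Ky Fan's theorem, $N(\hat\rho_t-S)\le4C_0N(a(\rho))$. This proves (a).

\emph{A bound on $D$.} Assume \eqref{flat}. At least $m/2$ weights are $\ge1/4$, and $w_j\beta_j\le\tau$ for all $j$. Hence $\lambda_m\le\bar\lambda\le\lambda_m+8\tau$. For $j\le r_\tau$ we thus have $\lambda_j-\bar\lambda\ge\beta_j/2$ and $w_j=\tau^2/\beta_j^2$. Lemma \ref{phi}(iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{Rlow}
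R\gtrsim\tau^2\sum_{j\le r_\tau}\frac{\kappa(\lambda_j/\bar\lambda)}{\lambda_j}\ge r_\tau^2\tau^2 .
\end{equation}

Let $v_i$ be the eigenvectors of $\rho$ and let $p_{ij}=|u_j^*v_i|^2$, a doubly stochastic matrix. Since $u_j^*(Z-\rho)v_i=(z_j-\lambda_i)u_j^*v_i$, the matrix $(p_{ij}(\lambda_i-z_j)^2)$ has row and column sums at most $\eps^2$. Put $q_i=\sum_{j>k}p_{ij}\le1$. If $\beta_i\ge18\eps$, then $\lambda_i-z_j\ge\beta_i/2$ for $j>k$, and so $q_i\le4\eps^2/\beta_i^2$. Therefore $q_i\lesssim w_i$ for all $i$.

Let $|h|\le\eps$ and $y_j=z_j-h$ for $j\le k$. The matrix $(p_{ij}(\lambda_i-y_j)^2)_{i\le m,\,j\le k}$ has row and column sums at most $4\eps^2$. By \eqref{sep}, $y_j\ge\bar\lambda$ and $y_j\ge2\lambda_j/3$. Hence Lemma \ref{phi}(iii) gives
\[
\phi(\lambda_i,y_j)\lesssim(\lambda_i-y_j)^2\,\frac{\kappa(\lambda_i/\bar\lambda)}{\lambda_i}\quad(i\le k),\qquad
\phi(\lambda_i,y_j)\lesssim\frac{(\lambda_i-y_j)^2}{\lambda_j}\quad(i>k),
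\]
where the second bound uses $\lambda_i\le\lambda_j$. Multiply by $p_{ij}$, sum the first bound along rows and the second along columns, and apply \eqref{Rlow}. For every $x\ge0$ we obtain
\begin{equation}\label{Dup}
D(\rho,T(h,x))\le CR+\sum_iq_i\phi(\lambda_i,x).
\end{equation}

\emph{Proof of (b).} We have $\sum_iq_i=m-k$ and $\sum_iq_i\lambda_i=\langle\rho,Q\rangle$. So $x(h_*)$ is the mean of the $\lambda_i$ with weights $q_i$. By Lemma \ref{phi}(ii) and (iv), and by \eqref{shift},
\[
\sum_iq_i\phi(\lambda_i,x(\hat h))\le\sum_iq_i\phi(\lambda_i,x(h_*))+k(\hat h-h_*)
\le2\sum_iq_i\phi(\lambda_i,\bar\lambda)+C\eta\lesssim R+\eta .
\]
Now apply \eqref{Dup} and Lemma \ref{phi}(i).

\emph{Proof of (c).} Let $T=T(0,\bar\lambda)$ and $\theta=\tr T>0$. By \eqref{Dup}, $D(\rho,T)\lesssim R$. We have
\[
K(\rho\|T/\theta)=D_K(\rho,T)+\log\theta+1-\theta\le D_K(\rho,T).
\]
Also $\|\sqrt T-\sqrt{T/\theta}\|_2=|\sqrt\theta-1|\le\|\sqrt T-\sqrt\rho\|_2$, so $D_H(\rho,T/\theta)\le4D_H(\rho,T)$.
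\end{proof}

\subsection{Optimality Properties and the Price of Adaptation}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For every nonempty unitarily invariant class $\mathcal C\subset\cS_m$ and every unitarily invariant norm,
\[
\cM(\mathcal C;N)\asymp\sup_{\rho\in\mathcal C}N(a(\rho)).
\]
\item[(b)] If \eqref{flat} holds, then $\cM(\cO(\rho);H^2)\asymp R_H(\rho)$ and $\cM(\cO(\rho);K)\asymp R_K(\rho)$.
\item[(c)] Let $m\ge4$, $2\le r\le m$, $\tau\le1$, $q\in[1,\infty]$ and $\bar r=r\wedge\tau^{-1}$. Then
\[
\cM(\cS_{r,m};\|\cdot\|_q)\asymp\bar r^{1/q}\tau,\qquad
\cM(\cS_{r,m};H^2)\asymp\bar r\tau,\qquad
\cM(\cS_{r,m};K)\asymp\bar r\tau\log\frac{em}{\bar r}.
\]
\end{enumerate}
For Pauli measurements, none of these rates is improved by a sequential design.
\end{corollary}

\begin{proof}
Claims (a) and (b) follow from Theorems \ref{lowN} and \ref{lowD} and from Theorem \ref{up} with $t=\infty$.

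For the lower bounds in (c), let $l=\lceil\bar r/2\rceil\le\bar r\wedge(r-1)$. Take the spectrum consisting of $1-l\tau/2$, of $l$ copies of $\tau/2$ and of $m-l-1\ge l/3$ zeros. It satisfies \eqref{flat}. It contains at least $l/3$ disjoint pairs $(\tau/2,0)$, whose members have weight $1$. Each pair contributes an entry $\ge\tau/4$ to $a(\rho)$ and at least $\tau/4$ to $R_H$. If $m\ge8l$, then $\bar\lambda\le2l\tau/m\le\tau/4$, and so $R_K\ge l\phi_K(\tau/2,\bar\lambda)\gtrsim l\tau\log(em/l)$. If $m<8l$, use $R_K\ge R_H$.

For the upper bounds let $\rho\in\cS_{r,m}$. The vector $a(\rho)$ has at most $2r$ nonzero entries. Its sum is at most $\sum_j|\lambda_j-\mu|\le\sum_j\lambda_j=1$, since $\mu$ is a median. So its $\ell_q$-norm is at most $2\bar r^{1/q}\tau$.

If $r\le m/2$ or $\tau\ge1/m$, then \eqref{flat} holds and $\lambda_m\le\tau$, whence $w_j\lesssim1\wedge\tau^2/\lambda_j^2$. With $x=\bar r\tau/m\le\tau$ this gives
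\[
w_j\phi_H(\lambda_j,x)\lesssim(\lambda_j\wedge\tau)+x,\qquad
w_j\phi_K(\lambda_j,x)\lesssim(\lambda_j\wedge\tau)\log(e\tau/x)+x .
\]
We have $\sum_j(\lambda_j\wedge\tau)\le\bar r\tau$ and $r_\tau\le\bar r$. Now apply Lemma \ref{phi}(iv) and Theorem \ref{up}(b) with $t=\infty$.

In the remaining case $\bar r>m/2$. On the event $\|Z-\rho\|_\infty\le\eps$, the state $S=(Z+\eps I)/(1+m\eps)$ satisfies $S\succcurlyeq\rho/(1+m\eps)$. Operator monotonicity of the logarithm gives $H^2(\rho,S)\le K(\rho\|S)\le m\eps\lesssim\bar r\tau$.
\end{proof}

\begin{remark}
Part (c) removes the logarithms from the norm and Bures rates of \cite{KX}, and it shows that one logarithm is necessary for the relative entropy. Individual orbits can be much easier than their rank suggests. If $\rho$ has $r\le m/2$ eigenvalues equal to $1/r$ and $r\tau\le1$, then
\[
R_H\asymp r^2\tau^2,\qquad R_K=r^2\tau^2\log\Bigl(1+\frac{m-r}{r^3\tau^2}\Bigr).
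\]
Since $\cS_{1,m}$ is such an orbit, the Bures and relative entropy lower bounds of \cite{KX} should be read with $r\ge2$. As another example, a mixture of a state of rank $r\le m/2$ with $I/m$ has full rank, but $a(\rho)$ still has at most $r$ nonzero entries.
\end{remark}

It remains to decide whether the term $\eta$ in Theorem \ref{up}(b) is needed. It vanishes if $r_\tau=0$. Otherwise \eqref{Rlow} gives
\begin{equation}\label{price}
R+\eta\lesssim\Bigl(1+\frac t{\tau\sqrt{mr_\tau^3}}\Bigr)R .
\end{equation}
For Pauli measurements the factor is $1+t\sqrt{n/(mr_\tau)^3}$. The next result shows that for the Bures distance it cannot be improved.

\begin{theorem}\label{adapt}
Suppose Assumption \ref{aP} holds, $m\ge4$, $1\le r\le m/2$ and $n\ge2^{10}(mr)^3$. For every estimator $T$ with values in $\cS_m$ there is a state $\rho$ satisfying \eqref{flat}, with $r_\tau=r$, such that
\[
\PP_\rho\Bigl\{H^2(\rho,T)\ge c\sqrt{\frac n{(mr)^3}}\;R_H(\rho)\Bigr\}\ge\frac38 .
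\]
\end{theorem}

\begin{proof}
By \eqref{psi} there is a state $\rho_0$ with $r$ eigenvalues equal to $1/r$ for which the numbers $\theta_W=\langle\rho_0,W\rangle$ satisfy $\sum_{W\ne I}\psi(\theta_W)\le9/2$. By Parseval's identity, $\sum_W\theta_W^2=m/r$. Let $p=\frac16\sqrt{mr/n}\le\frac12$ and $\rho_1=(1-p)\rho_0+pI/m$. Both states satisfy \eqref{flat}. Both have $r_\tau=r$, since $r\tau\le1/64$. Lemma \ref{phi}(iv) with $y=\lambda_m$ gives $R_H\le8r^2\tau^2$ for both.

For $W\ne I$ the outcome $\sqrt m\,Y=\pm1$ has mean $\theta_W$ under $\rho_0$ and $(1-p)\theta_W$ under $\rho_1$. Bounding the Kullback--Leibler divergence of one observation by its $\chi^2$-divergence, we get
\[
K(\PP_{\rho_1}\|\PP_{\rho_0})\le\frac{np^2}{m^2}\sum_{W\ne I}\frac{\theta_W^2}{1-\theta_W^2}
\le\frac{np^2}{m^2}\Bigl(\frac mr+\frac92\Bigr)\le\frac19 .
\]
By Pinsker's inequality the total variation distance is at most $1/4$. On the other hand,
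\[
H^2(\rho_0,\rho_1)=2-2\sqrt{1-p+pr/m}\ge p/2 .
\]
Since $H$ is a metric, the events $\{H^2(\rho_i,T)<p/8\}$, $i=0,1$, are disjoint. So for one of the two values of $i$, $\PP_{\rho_i}\{H^2(\rho_i,T)\ge p/8\}\ge3/8$. Finally, $p/(r^2\tau^2)=\frac16\sqrt{n/(mr)^3}$.
\end{proof}

\begin{remark}
Consider Pauli measurements with $m\ge4$, and the estimator $\hat\rho_4$. If $n\le m^3$, it is optimal up to absolute constants on \emph{every} orbit, simultaneously in all unitarily invariant norms, in the Bures distance and in the relative entropy. For general $n$, combine \eqref{price} with Theorem \ref{lowD} and with Theorem \ref{adapt} for $r=1$. The smallest factor within which one estimator can match $R_H(\rho)$ on all states satisfying \eqref{flat} is then of order $1\vee\sqrt{n/m^3}$.

Two questions are left open. One is the exact adaptation factor for the relative entropy. The other is the Bures and relative entropy risk on orbits that violate \eqref{flat}. For Pauli measurements such orbits exist only when $n>m^4$, and their rank exceeds $m/2$.
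\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BGK} C. Butucea, M. Gu\c{t}\u{a} and T. Kypraios. Spectral thresholding quantum tomography for low rank states. \emph{New J. Phys.} 17 (2015).
\bibitem{FGLE} S. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators. \emph{New J. Phys.} 14 (2012).
\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{HD} E. Hanson and N. Datta. Maximum and minimum entropy states yielding local continuity bounds. arXiv:1706.02212.
\bibitem{HOS} M. Horodecki, J. Oppenheim and C. Sparaciari. Approximate majorization. arXiv:1706.05264.
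\bibitem{KX} V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. \emph{J. Mach. Learn. Res.} 16 (2015). arXiv:1507.05131.
\bibitem{LW} D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
\bibitem{LN} A. Lowe and A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.
\bibitem{MW} Z. Ma and Y. Wu. Volume ratio, sparsity, and minimaxity under unitarily invariant norms. arXiv:1306.3609.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37 (2009).
\bibitem{OS} A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good--Turing good. \emph{NIPS}, 2015.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{VV} G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. \emph{STOC}, 2016.
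\bibitem{W1} M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
\bibitem{W2} M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
\bibitem{Xia} D. Xia. Estimation of low rank density matrices by Pauli measurements. \emph{Electron. J. Stat.} 11 (2017).
\bibitem{XK} D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. arXiv:1604.04600.
\bibitem{Zhao} H. Zhao. Minimax quantum state tomography with periodic Clifford measurements. arXiv:2610.00210.
\end{thebibliography}

\end{document}
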